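\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Starving Scrip Systems:\\
How Many Sybil Users Can Monetary Policy Tolerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kash, Friedman, and Halpern suggested that sybils do little harm to a scrip
system when few agents use them, and that a designer can respond by adding
money or charging a modest price for identities. We determine the limits of
these defenses. We study the large-population limit of their model at its
greatest equilibrium (the one their algorithm selects), for agents who differ
only in how likely they are to be chosen to work. Let $\eps$ be the discount
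rate, and let a random fraction of the agents use sybils. If agents are
identical, the largest fraction that monetary policy can tolerate tends to
$1/2$ as $\eps\to0$. If their likelihoods of being chosen have a bounded
density on a fixed interval, however narrow, it is only
$\Theta(\sqrt\eps\log^2(1/\eps))$. Beyond that point, sybil users can deprive
everyone else of almost all service at every money supply. At the same order of
magnitude, this happens in equilibrium when they are merely selfish and pay any
fixed price per identity. For such populations we determine, up to constant
factors, the protection given by each price and each cap on identities. For
identical agents with at most $s$ identities each, we find the exact worst-case
efficiency of the best money supply as $\eps\to0$; it is $\sqrt{2/s}+O(1/s)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Peer-to-peer systems such as KARMA~\cite{karma} discourage free riding by
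having users pay each other in an artificial currency, or scrip. Once service
must be paid for, the chance to work becomes valuable, and a user can get more
such chances by volunteering under extra identities, or
\emph{sybils}~\cite{douceur}. An open system cannot expect to exclude every
such user. Its designer therefore needs to know how many of them it can survive.

Kash, Friedman, and Halpern~\cite{kfh09,kfh12} began the study of this question.
They proved that, with a single type of agent, welfare obtained when some
agents create equal numbers of sybils can also be obtained by adjusting the
money supply. Their evidence about the \emph{harm} done by sybils is mainly
numerical. It suggests that the harm is small when few agents have sybils, that
more money reduces it provided the currency does not crash, and that a modest
cost per identity is often an adequate deterrent. Other analyses of scrip
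establish near-efficiency for identical patient agents~\cite{xsz} or study
better rules for choosing volunteers~\cite{akt,jss}. Costly identities have been
studied in reputation systems~\cite{fr}, voting~\cite{wc}, and reward
sharing~\cite{md}. To our knowledge, there was no bound on the damage from
sybils that remains after the money supply is optimized.

In this paper we give matching upper and lower bounds. They concern the limit
of a large population in which agents differ only in their \emph{weight}, the
relative likelihood of being chosen to work. The sybil users are a random
sample of the population. As in~\cite{kfh15}, we judge a money supply by its
greatest equilibrium. Our guarantees hold at all nontrivial equilibria, but our
lower bounds concern this one; as we explain in Section~\ref{sec:model}, they
could not hold at the best equilibrium.

The results come from one observation. An agent who earns much more slowly than
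he wants to spend cannot save, and one who can earn much faster has no need to.
Large balances are held only by agents whose two rates nearly agree. Sybils
allow a group of agents to reach this balance together, while everyone else is
still earning very slowly. If there is little money, the group absorbs it. If
there is more than the group wants, the other agents may not be willing to hold
it all, and the currency crashes. There need not be any money supply in between.

This leads to a formula for the tolerable fraction of sybil users
(Theorem~\ref{thm:tol}). Let $m^*$ be the money supply at which the system
crashes without sybils, and let $D^*$ be the same quantity for identical
agents. The tolerable fraction lies between
\[
\frac{m^*}{m^*+D^*}\qquad\text{and}\qquad\frac{m^*}{m^*+D^*-1}.
\]
So for identical patient agents, an honest majority is essentially what is
needed, no matter how many sybils the others create. This supports the optimism
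of~\cite{kfh09} in the setting of its examples. But the guarantee is fragile.
With discount rate $\eps$, we have $D^*=\Theta(1/\sqrt\eps)$, while $m^*$ is
only $\Theta(\log^2(1/\eps))$ if weights have a bounded density
(Theorem~\ref{thm:patient}). Suppose, for example, that weights are spread
uniformly over a range of one percent. As $\eps\to0$, the system without sybils
can satisfy 99 percent of requests. Yet a vanishing fraction of sybil users can
drive that share to zero, even if the designer sees the attack before choosing
the money supply.

We then consider limits on sybils. For identical agents with at most $s$
identities each, we compute the worst-case efficiency exactly as $\eps\to0$
(Theorem~\ref{thm:single}). For weights with a bounded density, we determine
the tradeoff between the number of sybil users and the number of identities
each may have (Theorem~\ref{thm:cap}). The attack may look as though it needs
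coordination, but it does not. A selfish agent buys identities until he can
earn about as fast as he spends, which is just where he holds the most money.
As a result, the same tradeoff holds when identities are bought in equilibrium
(Theorem~\ref{thm:cost}). To protect such a system from a fixed fraction $\phi$
of patient sybil users, an identity must cost on the order of $\phi$ times an
agent's \emph{lifetime} gain from the system.

\section{Model}\label{sec:model}

We use the model of~\cite{kfh09}, with the number of agents taken to infinity.
Each agent has requests at the times of a Poisson process of rate 1. If he has
a dollar, he pays it to a volunteer and gains $\gamma$, while the volunteer
incurs a cost $\alpha$, where $0<\alpha<\gamma$. Otherwise the request is lost.
Utility at time $t$ is discounted by $\delta^t=e^{-\eps t}$. We assume that
$0<\eps\le1$ and $1+\eps<\gamma/\alpha$, so that a first dollar is worth earning.

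An agent's weight $w$ is the product $\beta\chi$ in the notation
of~\cite{kfh09}. While volunteering, he is chosen at rate $r=\lambda w$, where
$\lambda$ is common to all agents. An agent with $j$ identities pools their
money and has weight $jw$. A \emph{population} is a compactly supported
distribution $\nu$ of weights in $[1,\infty)$. Finite support corresponds to the
finite sets of types in~\cite{kfh09}. The designer chooses the average amount of
money $m>0$.

An agent with \emph{threshold} $k$ volunteers when he has fewer than $k$
dollars. In the steady state he has $i$ dollars with probability proportional to
$r^i$, for $0\le i\le k$ (see Theorem~1 of~\cite{kfh09}). His mean balance and
the fraction of his requests that are satisfied are
\[
A(r,k)=\frac{\sum_{i=0}^k i r^i}{\sum_{i=0}^k r^i},\qquad
S(r,k)=1-\frac{1}{\sum_{i=0}^k r^i}.
\]
The mean $A(r,k)$ increases with $k$, so
\begin{equation}\label{eq:geom}
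A(r,k)\le r/(1-r)\qquad\text{if }r<1.
\end{equation}
It is known that a threshold strategy is a best reply in such
models~\cite{fhk,kfh15,xsz}. Let $K(r)$ be the largest optimal threshold. We
call $D(r)=A(r,K(r))$ the agent's \emph{demand} for money and $S(r)=S(r,K(r))$
his \emph{service level}. The appendix rederives the best reply and proves the
following.

\begin{lemma}\label{lem:basic}
The function $K$ is bounded, nonincreasing, and left-continuous, and $K(r)=1$
for all large $r$. With $b=1-\alpha/\gamma$,
\[
(1-\sqrt{\eps/b})\min(1,r)\le S(r)\le\min(1,r).
\]
\end{lemma}

\begin{definition}
The demand of a population $\nu$ is $M_\nu(\lambda)=\int D(\lambda w)\,d\nu(w)$.
A (nontrivial) \emph{equilibrium} for $m$ is a $\lambda>0$ with
$M_\nu(\lambda)=m$. The \emph{greatest equilibrium} is the one with the greatest
thresholds, that is, the least $\lambda$. If there is no equilibrium, the system
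\emph{crashes} and all service levels are 0. The \emph{crash point} is
$m^*(\nu)=\sup_\lambda M_\nu(\lambda)$, and $D^*=\sup_r D(r)$ is the crash
point for identical agents.
\end{definition}

Unless we say otherwise, service levels are measured at the greatest
equilibrium. Their average is the \emph{efficiency} $W(\nu,m)$, and social
welfare per agent per unit of time is $(\gamma-\alpha)W(\nu,m)$. The relation
between this limit and approximate Nash equilibria of finite systems is the
subject of~\cite{kfh15}. All our theorems are about the limit itself.

The greatest equilibrium is the one found by the best-reply algorithm
of~\cite{kfh07} that is used in~\cite{kfh09}, and it is adopted in~\cite{kfh15}
as the basis for welfare guarantees. Some selection of this kind is needed for
our question to have content. For any $\nu$ and any very large $\lambda$, the
supply $m=M_\nu(\lambda)$ has an equilibrium in which all thresholds are 1 and
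nearly every request is satisfied. Thus our lower bounds limit what a designer
can \emph{guarantee} by choosing $m$. They do not apply to one who can also
choose the equilibrium.

Call a function $M$ on $(0,\infty)$ \emph{regular} if it is left-continuous,
upper semicontinuous, and tends to 0 at 0. By Lemma~\ref{lem:basic}
and~\eqref{eq:geom}, $D$ is bounded and regular, so by dominated convergence
every $M_\nu$ is regular. The next lemma says that a peak in demand hides all
lower peaks to its right.

\begin{lemma}\label{lem:peak}
Let $M$ be regular.
\begin{itemize}
\item[(a)] If $M(\lambda_1)\ge m>0$, then $M(\lambda)=m$ has a least solution,
and it is at most $\lambda_1$.
\item[(b)] If $M(\lambda_1)\ge M(\lambda)$ for all $\lambda\ge\lambda_2$, then
for every $m>0$ either $M(\lambda)=m$ has no solution or its least solution is
at most $\max(\lambda_1,\lambda_2)$.
\end{itemize}
\end{lemma}

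\begin{proof}
Let $\lambda_0=\inf\{\lambda:M(\lambda)\ge m\}>0$. Upper semicontinuity gives
$M(\lambda_0)\ge m$ and left-continuity gives $M(\lambda_0)\le m$, proving (a).
For (b), if the least solution exceeds $\lambda_2$, then $m\le M(\lambda_1)$ and
(a) applies.
\end{proof}

Breaking ties toward smaller thresholds only lowers demand, so by part (a) it
cannot produce an equilibrium with a smaller $\lambda$.

\section{Money Demand}\label{sec:demand}

Demand has a peak near $r=1$, of height about $1/\sqrt\eps$ and width about
$\sqrt\eps$. Identical agents can all be at the peak at once. If weights are
spread out, what matters is instead the area under the curve, which is far
smaller. To make this precise, put
\[
Q(y)=D(e^y),\qquad L=\ln(1/\eps),\qquad \ell(\eta)=1+\ln(\eta^2/\eps).
\]
We write $c$ and $C$ for positive constants that may change from line to line.
In this section they depend only on $\gamma/\alpha$. The following estimates are
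proved in the appendix.

\begin{lemma}\label{lem:shape}
We have $c/\sqrt\eps\le D^*\le C/\sqrt\eps$. For each $\kappa>0$ there is a
$c_\kappa>0$ such that $Q(y)\ge c_\kappa/\sqrt\eps$ whenever
$|y|\le\kappa\sqrt\eps$. For $\sqrt\eps\le\eta\le1$ and $\ell=\ell(\eta)$,
\[
\sup_{|y|\ge\eta}Q(y)\le\frac{C\ell}{\eta},\qquad
\int_{-\eta}^0Q\le C\ell,\qquad
\Bigl|\int_0^\eta Q-\frac{\ell^2}{4}\Bigr|\le C\ell,\qquad
\int_0^\eta Q\ge c\ell^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:avg}
Let $\sqrt\eps\le\eta\le1$ and $\ell=\ell(\eta)$.
\begin{itemize}
\item[(a)] If $\ln w\in[y_0,y_1]$ with probability $p$ under $\nu$, then some
$\lambda\le e^{\eta-y_0}$ has
\[
M_\nu(\lambda)\ge\frac{p}{y_1-y_0+\eta}\int_0^\eta Q .
\]
\item[(b)] If a random variable $Y$ has $\Pr(Y\in E)\le G|E|$ for all Borel sets
$E\subseteq[-\eta,\eta]$, then $\E\,Q(Y)\le G(\ell^2/4+C\ell)+C\ell/\eta$.
\end{itemize}
\end{lemma}

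\begin{proof}
For (a), average $M_\nu(e^x)$ over $x\in[-y_1,\eta-y_0]$. For each $w$ with
$\ln w\in[y_0,y_1]$, the range of $x+\ln w$ contains $[0,\eta]$. For (b), bound
the expectation by $G\int_{-\eta}^\eta Q+\sup_{|y|\ge\eta}Q(y)$ and use
Lemma~\ref{lem:shape}.
\end{proof}

\section{Sybils}\label{sec:sybils}

Let $\mu$ be the population before sybils are created, with support in $[1,B]$.
A fraction $\phi\in(0,1)$ of the agents, chosen independently of weight, are
\emph{sybil users}. The rest are \emph{honest} and keep one identity.

\begin{definition}
An \emph{attack} is a joint distribution of a weight $w\sim\mu$ and a bounded
positive integer $j$. It produces the population $\nu=(1-\phi)\mu+\phi\mu'$,
where $\mu'$ is the distribution of $jw$. The population $\mu$ \emph{tolerates}
$\phi$ if there is a $\theta>0$ such that, for every attack, some $m$ gives
every honest agent service level at least $\theta$. The \emph{tolerance}
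$\tau(\mu)$ is the supremum of such $\phi$.
\end{definition}

An attack fixes only the numbers of identities. Sybil users still choose their
thresholds optimally. This distinguishes them from the hoarders
of~\cite{kfh07,kfh12}, who accept money without limit and so protect against a
crash.

\begin{theorem}\label{thm:tol}
Let $m^*=m^*(\mu)$.
\begin{itemize}
\item[(a)] Suppose that $\sigma=(1-\phi)m^*-\phi D^*$ is positive, and let
$m=\phi D^*+\sigma/2$. Under every attack an equilibrium exists, and in every
equilibrium every agent has service level at least
\[
\frac{1-\sqrt{\eps/b}}{B}\cdot\frac{\sigma}{\sigma+2}.
\]
\item[(b)] Suppose that $\phi(D^*-1)>(1-\phi)m^*$. For every $\theta>0$ there is
an attack such that, for every $m$, every honest agent has service level less
than $\theta$.
\end{itemize}
Hence $m^*/(m^*+D^*)\le\tau(\mu)\le m^*/(m^*+D^*-1)$.
\end{theorem}

\begin{proof}
(a) Since $m=(1-\phi)m^*-\sigma/2$, the demand of the honest agents alone
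exceeds $m$ for some $\lambda$. So an equilibrium exists by
Lemma~\ref{lem:peak}. In any equilibrium the sybil users account for at most
$\phi D^*$ of the demand, so $M_\mu(\lambda)\ge\sigma/2$. By~\eqref{eq:geom},
for every $x>0$,
\begin{equation}\label{eq:rate}
M_\mu(\lambda)\ge x\quad\text{implies}\quad\lambda B\ge x/(1+x).
\end{equation}
Every agent has $r\ge\lambda$, so Lemma~\ref{lem:basic} gives the bound.

(b) Choose $r^*$ with $\phi D(r^*)>(1-\phi)m^*+\phi$, and choose $R\ge r^*$ with
$K(R)=1$. For a large $N$, give a sybil user of weight $w$ exactly
$\lfloor N/w\rfloor$ identities. His new weight lies in $(N-B,N]$. At
$\lambda_1=r^*/N$, his rate lies in $(r^*(1-B/N),r^*]$. Since $D$ is
left-continuous, for all large $N$ we have
\[
M_\nu(\lambda_1)>(1-\phi)m^*+\phi .
\]
For $\lambda\ge\lambda_2=R/(N-B)$, every sybil user has threshold 1, so
$M_\nu(\lambda)\le(1-\phi)m^*+\phi$. By Lemma~\ref{lem:peak}, for every $m$
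either the system crashes or the greatest equilibrium has
$\lambda\le\lambda_2$. Honest agents therefore have service level at most
$BR/(N-B)$, which is less than $\theta$ for large $N$.
\end{proof}

The money supply in (a) is chosen without seeing the attack, while in (b) the
designer may see it first. So when $D^*$ is large, that information barely
increases the tolerance. It remains to compute $m^*$. We call $\mu$
\emph{diffuse} if $\ln w$ has a bounded density, and write $G$ for the essential
supremum of that density.

\begin{theorem}\label{thm:patient}
Fix $\alpha$, $\gamma$, and $\mu$, and let $\eps\to0$.
\begin{itemize}
\item[(a)] If $\mu$ has finite support and its most common weight has
probability $p$, then $\tau(\mu)\to p/(1+p)$.
\item[(b)] If $\mu$ is diffuse, then $m^*(\mu)=(G/4+o(1))L^2$ and
\[
\tau(\mu)=(1+o(1))\frac{GL^2}{4D^*}=\Theta\bigl(\sqrt\eps\,\ln^2(1/\eps)\bigr).
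\]
\item[(c)] Every $\mu$ has $\tau(\mu)\ge c\sqrt\eps\,L^2/(1+\ln B)$, where $c$
depends only on $\gamma/\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Fix $\eta\le1$ such that the logarithms of distinct weights are at least
$2\eta$ apart. For each $\lambda$, at most one weight has
$|\ln(\lambda w)|<\eta$, so $m^*\le pD^*+O(L)$ by Lemma~\ref{lem:shape}. The
most common weight alone gives $m^*\ge pD^*$. Since $D^*=\Theta(1/\sqrt\eps)$,
we get $m^*/D^*\to p$, and Theorem~\ref{thm:tol} applies.

(b) Lemma~\ref{lem:avg}(b) with $\eta=1$ gives $m^*\le GL^2/4+O(L)$. For any
$G'<G$, the Lebesgue differentiation theorem gives an interval $I$ with
$\Pr(\ln w\in I)>G'|I|$. Fix $\eta\in(0,1]$ so small that
$\Pr(\ln w\in I)\ge G'(|I|+\eta)$. Lemmas~\ref{lem:avg}(a) and~\ref{lem:shape}
give $m^*\ge G'L^2/4-O(L)$. This proves the estimate for $m^*$. Now use
Theorem~\ref{thm:tol} and $m^*=o(D^*)$.

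(c) Lemma~\ref{lem:avg}(a), with the interval $[0,\ln B]$ and $\eta=1$, gives
$m^*\ge cL^2/(1+\ln B)$. Since $m^*\le D^*$, we have $\tau(\mu)\ge m^*/(2D^*)$.
\end{proof}

By (c), diffuse populations are the worst case up to a constant factor. The
transition is also abrupt. In cases (a) and (b), if $\phi\le0.99\,\tau(\mu)$,
then $\sigma\to\infty$ in Theorem~\ref{thm:tol}, and every agent is guaranteed
service level $1/B-o(1)$. If $\phi\ge1.01\,\tau(\mu)$ and $\eps$ is small,
honest agents are guaranteed nothing. Part (a) shows that continuous weights are
not essential: with $q$ equally common weights, the tolerance tends to
$1/(q+1)$. These are asymptotic statements, and a difference between weights
matters only once it is large compared to $\sqrt\eps$.

\section{Caps and Costs}\label{sec:costs}

The attack in Theorem~\ref{thm:tol} may need many identities. We now ask how
much the designer gains by making them scarce.

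We start with identical agents, each of whom has at most $s$ identities. A
population is then a distribution $f$ on $\{1,\dots,s\}$. Demand has one peak
for each number $j$ of identities, near $\lambda=1/j$ and of height about
$f_jD^*$. The designer can reach the highest peak but cannot get past it. In the
worst case the agents with $s$ identities form a bare plurality, and the others
are divided among the smallest numbers of identities.

\begin{theorem}\label{thm:single}
For every positive integer $s$, with $f$ ranging over distributions on
$\{1,\dots,s\}$,
\[
\lim_{\eps\to0}\ \inf_f\ \sup_m W(f,m)\;=\;P(s):=
\min_{q\in\{1,\dots,s\}}\Bigl(\frac1q+\frac{q-1}{2s}\Bigr).
\]
In particular, $P(2)=3/4$, $P(3)=2/3$, and $P(s)=\sqrt{2/s}+O(1/s)$.
\end{theorem}

\begin{proof}
Fix $0<\theta<1/(2s)$. By Lemma~\ref{lem:shape}, for small $\eps$ we have
$Q(y)\le\theta D^*$ whenever $|y|\ge\theta$. Say that $j$ is \emph{balanced} at
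$\lambda$ if $|\ln(\lambda j)|<\theta$. At most one $j\le s$ is balanced. If $j$
is balanced then $M_f(\lambda)\le(f_j+\theta)D^*$, and if none is then
$M_f(\lambda)\le\theta D^*$.

For the guarantee, let $p=\max_if_i\ge1/s$ and $m=(p-\theta)D^*>\theta D^*$. An
equilibrium exists, since $m^*(f)\ge pD^*$. In any equilibrium some $j$ is
balanced and has $f_j\ge p-2\theta$. By Lemma~\ref{lem:basic}, the efficiency is
at least
\[
(1-\sqrt{\eps/b})\,e^{-\theta}\sum_if_i\min(1,i/j).
\]
For $0\le v<f_j$, the set $I_v=\{i:f_i>v\}$ contains $j$. If it has $q$
elements, then because $\min(1,i/j)\ge i/s$,
\[
\sum_{i\in I_v}\min(1,i/j)\ge1+\frac{1+\dots+(q-1)}{s}\ge qP(s).
\]
Integrating over $v\in[0,f_j)$ gives
\[
\sum_if_i\min(1,i/j)\ge P(s)\sum_i\min(f_i,f_j)\ge P(s)(1-2s\theta).
\]

For the matching example, let $q$ attain the minimum. Put $f_i=1/q-2\theta$ for
$i<q$, and put the remaining mass, which is at least $1/q$, on $s$. Choose $r^*$
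with $D(r^*)\ge(1-\theta)D^*$. Then $r^*<e^\theta$ and
$M_f(r^*/s)\ge(1/q-\theta)D^*$. For $\lambda\ge e^\theta/s$, the number $s$ is
not balanced, so $M_f(\lambda)\le(1/q-\theta)D^*$. By Lemma~\ref{lem:peak},
every $m$ gives a crash or a greatest equilibrium with $\lambda\le e^\theta/s$.
Therefore
\[
\sup_mW(f,m)\le f_s+\sum_{i<q}f_i\frac{e^\theta i}{s}
\le\frac1q+2s\theta+e^\theta\,\frac{q-1}{2s}.
\]
Letting $\eps\to0$ and then $\theta\to0$ proves the formula. The estimate for
$P(s)$ follows from $1/q+q/(2s)\ge\sqrt{2/s}$ and the choice
$q=\lceil\sqrt{2s}\,\rceil$ for $s\ge2$.
\end{proof}

For the rest of this section $\mu$ is a fixed diffuse population. Constants may
depend on $\alpha$, $\gamma$, and $\mu$, and $\eps$ is assumed to be smaller than
such a constant. They do not depend on $s$ or $\phi$. For $\sqrt\eps\le\eta\le1$
and real $s\ge1$, define
\[
H(\eta)=\frac{\ell(\eta)^2}{\eta},\qquad
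\eta_s=\max(1/s,\sqrt\eps),\qquad
\phi_s=\frac{L^2}{H(\eta_s)}.
\]
We will see that $H(\eta_s)$ is the order of the largest demand that sybil users
can have with $s$ identities each, so that $\phi_s$ is the critical fraction.
For fixed $s$ we have $\phi_s\to1/s$ as $\eps\to0$, while
$\phi_s=\sqrt\eps L^2$ for all $s\ge1/\sqrt\eps$. For $\xi\ge1$ and
$\xi\eta\le1$,
\begin{equation}\label{eq:H}
\ell(\xi\eta)\le(1+2\ln\xi)\,\ell(\eta),\qquad\text{so}\qquad
H(\xi\eta)\le\frac{(1+2\ln\xi)^2}{\xi}H(\eta).
\end{equation}
In particular, $H(\eta)\le CH(\sqrt\eps)=C/\sqrt\eps$.

The next lemma lets the attack depend on $\lambda$, so that it will also apply
when agents choose their own numbers of identities.

\begin{lemma}\label{lem:starve}
Suppose that an attack is given for each $\lambda$. Let
$M'(\lambda)=\E\,D(\lambda jw)$, and let total demand be
$M=(1-\phi)M_\mu+\phi M'$.
\begin{itemize}
\item[(a)] If $j\le s$ always, then $M'(\lambda)\le CH(\eta_s)$ for all
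$\lambda$.
\item[(b)] For all $c_0,C_0>0$ there is a $C_1$ with the following property.
Suppose that $M$ is regular, $\sqrt\eps\le\eta\le1$,
$M'(\lambda_1)\ge c_0H(\eta)$ for some $\lambda_1\le C_0\eta$, and
$\phi\ge C_1L^2/H(\eta)$. Then for every $m$, every honest agent has service
level at most $C_1\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\sqrt\eps\le\zeta\le1$ and $Y=\ln(\lambda jw)$. Suppose that $j\le1/\zeta$
whenever $|Y|\le\zeta$. A union bound over the values of $j$ gives
$\Pr(Y\in E)\le G|E|/\zeta$ for $E\subseteq[-\zeta,\zeta]$. By
Lemma~\ref{lem:avg}(b), there is a constant $C_2$ with
\begin{equation}\label{eq:sybildemand}
M'(\lambda)\le C_2H(\zeta).
\end{equation}
Taking $\zeta=1/s$ proves (a) for $s\le1/\sqrt\eps$. For larger $s$, use
$M'\le D^*\le CH(\sqrt\eps)$.

The hypothesis of~\eqref{eq:sybildemand} also holds for \emph{any} attack if
$\lambda\ge e\zeta$, since $|Y|\le\zeta$ implies $j\le e/\lambda$. Choose
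$\xi\ge1$ with $C_2(1+2\ln\xi)^2/\xi\le c_0/2$, and take $C_1\ge\xi$. If
$\xi\eta>1$, the conclusion of (b) is trivial. Otherwise, \eqref{eq:H}
and~\eqref{eq:sybildemand} give $M'(\lambda)\le c_0H(\eta)/2$ for all
$\lambda\ge e\xi\eta$. By Theorem~\ref{thm:patient}(b),
$m^*(\mu)\le\phi c_0H(\eta)/2$ if $C_1$ is large enough. Thus
\[
M(\lambda)\le\phi c_0H(\eta)\le M(\lambda_1)\qquad
\text{for all }\lambda\ge e\xi\eta .
\]
By Lemmas~\ref{lem:peak} and~\ref{lem:basic}, honest agents have service level
at most $B\max(C_0,e\xi)\,\eta$.
\end{proof}

\begin{theorem}\label{thm:cap}
Let $\mu$ be diffuse and $\eps$ be small. There are constants $c$ and $C$ such
that the following hold for every cap $s\ge1$ on the number of identities.
\begin{itemize}
\item[(a)] If $\phi\le\min(1/2,c\phi_s)$ and $m=m^*(\mu)/4$, then under every
attack an equilibrium exists, and in every equilibrium every agent has service
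level at least $(1-C/L^2)/B$.
\item[(b)] If $\phi\ge C\phi_s$, there is an attack such that, for every $m$,
every honest agent has service level at most $C\max(1/s,\sqrt\eps)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Write $m^*=m^*(\mu)=\Theta(L^2)$. An equilibrium exists because
$m<(1-\phi)m^*$. By Lemma~\ref{lem:starve}(a), $\phi M'\le m^*/8$ if $c$ is
small enough. So every equilibrium has $M_\mu(\lambda)\ge m^*/8$, and
\eqref{eq:rate} gives $\lambda B\ge1-8/m^*$. Now apply Lemma~\ref{lem:basic}.

(b) We may assume that $s\ge2B$, since otherwise the conclusion is trivial. Use
the attack $j=\lfloor s/w\rfloor$. The new weights lie in $(s-B,s]$, so their
logarithms lie in an interval of length at most $2B/s\le2B\eta_s$.
Lemmas~\ref{lem:avg}(a) and~\ref{lem:shape} give a
$\lambda_1\le e/(s-B)\le2e\eta_s$ with $M'(\lambda_1)\ge cH(\eta_s)$. Apply
Lemma~\ref{lem:starve}(b).
\end{proof}

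For fixed $s$ and small $\eps$, the attack needs only $\phi=O(1/s)$. The number
of sybils per member of the population is then bounded independently of $s$,
and honest agents keep a constant share of the total weight. Nevertheless they
receive only $O(1/s)$ of the service they want.

Finally, we let the sybil users decide for themselves. Let
$U=(\gamma-\alpha)/\eps$ be the lifetime surplus from having every request
satisfied and working equally often. Each identity beyond the first has a
one-time cost of $U/s$, where $s\ge1$; for honest agents the cost is
prohibitive. A sybil user makes his choice on joining with no money, and takes
$\lambda$ as given. If $V(r)$ is the optimal discounted utility of an agent who
has rate $r$ and no money, he chooses the least positive integer $j$ that
maximizes
\[
V(\lambda jw)-(j-1)U/s .
\]
These choices define $M'$ and $M$ as in Lemma~\ref{lem:starve}. An
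\emph{equilibrium with costly sybils} is a solution of $M(\lambda)=m$, and we
again call the one with the least $\lambda$ the greatest. We need one estimate
from the appendix.

\begin{lemma}\label{lem:value}
There is a constant $C_3$ such that, for all $r>0$,
\[
\min(1,r)-C_3\sqrt\eps\le V(r)/U\le\min(1,r).
\]
\end{lemma}

So utility is close to a function with a kink at $r=1$, and agents of all
weights buy their way toward that kink. This is also where demand peaks.

\begin{theorem}\label{thm:cost}
Let $\mu$ be diffuse and $\eps$ be small. There are constants $c$ and $C$ such
that the following hold for every $s\ge1$ when identities cost $U/s$.
\begin{itemize}
\item[(a)] If $\phi\le\min(1/2,c\phi_s)$ and $m=m^*(\mu)/4$, an equilibrium with
costly sybils exists, and in every such equilibrium every agent has service
level at least $(1-C/L^2)/B$.
\item[(b)] If $\phi\ge C\phi_s$, then for every $m$ either the system crashes
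or, in the greatest equilibrium with costly sybils, every honest agent has
service level at most $C\max(1/s,\sqrt\eps)$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $0\le V\le U$, a maximizer exists and satisfies $j\le s+1\le2s$. In
particular $M'(\lambda)\to0$ as $\lambda\to0$. The function $V$ is
nondecreasing, as an agent can decline work, so $j$ is a measurable function of
$\lambda w$. Hence $M'(e^x)$ is the convolution of a bounded function with an
integrable density, and is continuous. Thus $M$ is regular. Part (a) now follows
exactly as in Theorem~\ref{thm:cap}(a), using $j\le2s$ and
$H(\eta_{2s})\le2H(\eta_s)$.

For (b) we may assume that $s\ge12B$, since otherwise the conclusion is trivial.
By Lemma~\ref{lem:starve}(b), it suffices to find $\lambda\in[2/s,4/s]$ with
$M'(\lambda)\ge cH(\eta_s)$. For $\lambda$ in this range, the rates available to
a sybil user are the positive multiples of $h=\lambda w\in[2/s,4B/s]$. Put
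$t=1/(sh)\in[1/(4B),1/2]$ and
\[
g(r)=\begin{cases}(1-t)(1-r)&\text{if }r\le1,\\ t(r-1)&\text{if }r\ge1.\end{cases}
\]
By Lemma~\ref{lem:value}, his payoff from rate $r$, divided by $U$, is
$1/s+1-t-g(r)$ minus an error in $[0,C_3\sqrt\eps]$. So he chooses a rate that
minimizes $g$ among the available rates to within $C_3\sqrt\eps$. Note that
$|r-1|/(4B)\le g(r)\le|r-1|$. Let $\kappa=\max(4,3C_3)$.

First suppose that $1/s\le\kappa\sqrt\eps$. Some available rate is within
$h\le4B\kappa\sqrt\eps$ of 1. So the chosen rate satisfies
$|r-1|\le4B(4B\kappa+C_3)\sqrt\eps$, and hence $|\ln r|\le C\sqrt\eps$ for small
$\eps$. Lemma~\ref{lem:shape} gives $M'(\lambda)\ge c/\sqrt\eps$, which suffices
because $H(\eta_s)\le C/\sqrt\eps$.

Now suppose that $1/s>\kappa\sqrt\eps$, so that $\eta_s=1/s$. We claim that if a
rate $r_0\in[1,1+1/(2s)]$ is available, it is chosen. At any higher available
rate, $g$ is larger by at least $th=1/s$. Any lower available rate is at most
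$1-3/(2s)$ and has $g\ge3/(4s)$, whereas $g(r_0)\le1/(4s)$. In both cases the
gap is at least $1/(2s)>C_3\sqrt\eps$, which proves the claim.

Fix $w$, and let $x=\ln\lambda$ range over $X=[\ln(2/s),\ln(4/s)]$. There are at
least $s/(6B)-1\ge s/(12B)$ integers $j$ in $[s/(3w),s/(2w)]$. For each of them,
the range of $y=x+\ln(jw)$ contains $[0,\ln(4/3)]$, and hence $[0,1/(4s)]$. When
$y$ is in this last interval, $1\le e^y\le1+1/(2s)$, so $j$ is chosen. The
corresponding sets of $x$ are disjoint, since only one $j$ is chosen at each
$x$. Integrating over $x$ and then $w$,
\[
\int_XM'(e^x)\,dx\ \ge\ \frac{s}{12B}\int_0^{1/(4s)}Q
\ \ge\ c\,s\,\ell\bigl(1/(4s)\bigr)^2\ \ge\ c'H(1/s).
\]
Here we used $1/(4s)\ge\sqrt\eps$, Lemma~\ref{lem:shape}, and~\eqref{eq:H}.
Since $X$ has length $\ln2$, the required $\lambda$ exists.
\end{proof}

A cost that does not grow with patience, such as a puzzle of fixed difficulty,
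corresponds to $s=\Theta(1/\eps)$. By Theorem~\ref{thm:cost}(b), a fraction
$\Theta(\sqrt\eps L^2)$ of selfish sybil users then holds efficiency to
$O(\sqrt\eps L^2)$ at every money supply. This fraction has the same order as
the one needed by an adversary with unlimited free identities. The same is true
of any cost up to order $1/\sqrt\eps$. At the other end, fix $\phi\le1/2$ and
$s$, and let $\eps\to0$. A cost of at least $C\phi U$ protects all agents, while
a cost $U/s\le c\phi U$ leaves honest agents with service level $O(1/s)$.

\section{Conclusion}\label{sec:conclusion}

At the greatest equilibrium, the resistance of a scrip system to sybils is
governed by how much money its honest agents are willing to hold. Identical
patient agents hold enough to withstand any fixed minority. Agents with diffuse
weights do not, and their tolerance tends to zero as they become patient.
Adjusting the money supply cannot repair this, and neither can a fixed one-time
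price for identities. Our results also add to the concerns about advertising
raised in~\cite{kfh09}. A bias in the choice of volunteers that costs almost
nothing in efficiency can remove nearly all of the system's protection.

Several questions remain. We let the population grow before letting
$\eps\to0$, and do not know how large a finite system must be to show these
effects, or how long it could remain at a better equilibrium. We have also
assumed fixed prices and a selection rule that ignores balances. Rules that
favor poor volunteers~\cite{akt,jss} invite agents to create identities with no
money, and it would be interesting to know whether any rule gives diffuse
populations a constant tolerance.

\appendix

\section{Technical Appendix}\label{sec:appendix}

We first solve a single agent's problem. It is a discrete relative of the
storage problem of Harrison and Taylor~\cite{ht}, and the approach through
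marginal values is standard (compare~\cite{kfh15,xsz}). Define
\[
u_0=1,\qquad u_1=1+\eps,\qquad u_{i+1}=(1+\eps)u_i+r(u_i-u_{i-1}).
\]
By induction,
\begin{equation}\label{eq:u}
u_{i+1}-u_i=\eps\sum_{l=0}^ir^{i-l}u_l .
\end{equation}
So $u_i$ is a polynomial in $r$ with nonnegative coefficients, it increases with
$i$, and $u_i\ge(1+\eps)^i$.

\begin{lemma}\label{lem:br}
The threshold $k=\max\{i:u_i\le\gamma/\alpha\}$ is optimal among all strategies,
and $K(r)=k$. An additional dollar raises the optimal utility by at most
$\gamma$. With $T_k(r)=\sum_{i=1}^kir^{k-i}$, $a=\gamma/\alpha-1$, and
$b=1-\alpha/\gamma$,
\begin{equation}\label{eq:T}
T_k(r)\le a/\eps\qquad\text{and}\qquad T_{k+1}(r)>b/\eps .
\end{equation}
\end{lemma}

\begin{proof}
Write $V_x$ for the optimal utility with $x$ dollars, $\Delta_x=V_x-V_{x-1}$ for
$x\ge1$, and $\Delta_0=\gamma$. The optimal utility is the unique bounded
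solution of the Bellman equation
\[
\eps V_x=\gamma-\Delta_x+r(\Delta_{x+1}-\alpha)^+\qquad(x\ge0).
\]
This system is equivalent to its case $x=0$ together with
\begin{equation}\label{eq:bell}
\Delta_{x-1}=(1+\eps)\Delta_x+
r\bigl[(\Delta_x-\alpha)^+-(\Delta_{x+1}-\alpha)^+\bigr]\qquad(x\ge1).
\end{equation}
We construct a solution. For $z\in[\alpha,(1+\eps)\alpha]$, set
$\Delta_{k+i}=z(1+\eps)^{-i}$ for $i\ge0$. This satisfies~\eqref{eq:bell} for
$x>k$. Use~\eqref{eq:bell} to define $\Delta_{k-1},\dots,\Delta_0$. By downward
induction, $\Delta_x$ is strictly decreasing in $x$. The resulting $\Delta_0$ is
continuous in $z$. It equals $\alpha u_k\le\gamma$ at $z=\alpha$ and
$\alpha u_{k+1}>\gamma$ at $z=(1+\eps)\alpha$. So some $z<(1+\eps)\alpha$ gives
$\Delta_0=\gamma$. The case $x=0$ then determines $V_0$, and the solution is
bounded because the $\Delta_x$ are summable. We have
$\alpha\le\Delta_x\le\gamma$ for $x\le k$ and $\Delta_x<\alpha$ for $x>k$. Thus
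volunteering is optimal exactly at balances below $k$, and every
$\Delta_x\le\gamma$.

Summing~\eqref{eq:u} gives $1+\eps T_n\le u_n\le1+\eps u_{n-1}T_n$ for $n\ge1$.
The first inequality with $n=k$ and the second with $n=k+1$ give~\eqref{eq:T}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Each $u_i$ is continuous and nondecreasing in $r$, so $K$ is nonincreasing and
left-continuous. It is bounded because $u_i\ge(1+\eps)^i$. Since
$u_1<\gamma/\alpha$ and $u_2\to\infty$ as $r\to\infty$, we have $K\ge1$, with
equality for large $r$.

Let $k=K(r)$ and $Z=\sum_{i=0}^kr^i$. Then
\begin{equation}\label{eq:S}
S(r,k)=1-1/Z=r(1-r^k/Z),
\end{equation}
which gives the upper bound. If $r\ge1$, then $b/\eps<T_{k+1}\le(k+1)Z\le Z^2$,
so $1/Z<\sqrt{\eps/b}$. If $r<1$, then $b/\eps<T_{k+1}\le(k+1)^2$, so
$r^k/Z\le1/(k+1)<\sqrt{\eps/b}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
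Throughout, $r=e^y$ and $k=K(r)$. By~\eqref{eq:geom},
\begin{equation}\label{eq:left}
Q(y)\le1/(e^{|y|}-1)\le1/|y|\qquad(y<0).
\end{equation}

\emph{The peak.} Take $y=-\sqrt\eps$. In $T_k=\sum_{l<k}(k-l)r^l$, each term
with $0\le l<\min(k/2,1/\sqrt\eps)$ is at least $k/(2e)$. So~\eqref{eq:T} gives
$(k/2e)\min(k/2,1/\sqrt\eps)\le a/\eps$, and hence $k\le C/\sqrt\eps$. Since $K$
is nonincreasing, $Q(y)\le C/\sqrt\eps$ for all $y\ge-\sqrt\eps$. Together
with~\eqref{eq:left}, this shows that $D^*\le C/\sqrt\eps$.

Next let $|y|\le\kappa\sqrt\eps$. If $k\le1/\sqrt\eps$, then
$b/\eps<T_{k+1}\le(k+1)^2e^\kappa\le4k^2e^\kappa$. So in any case
$k'=\min(k,\lceil1/\sqrt\eps\,\rceil)$ satisfies
\[
\tfrac12\sqrt{be^{-\kappa}/\eps}\ \le\ k'\ \le\ 2/\sqrt\eps .
\]
The numbers $1,r,\dots,r^{k'}$ are within a factor $e^{2\kappa}$ of each other,
so $Q(y)\ge A(r,k')\ge e^{-2\kappa}k'/2\ge c_\kappa/\sqrt\eps$. This also gives
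the lower bound on $D^*$.

\emph{The right tail.} We claim that
\begin{equation}\label{eq:right}
\Bigl|Q(y)-\frac{\ln(y^2/\eps)}{y}\Bigr|\le2+\frac Cy\qquad(y\ge\sqrt\eps).
\end{equation}
Since $k-A(r,k)=A(1/r,k)\in[0,1/y]$, it suffices to prove this with $k$ in place
of $Q(y)$. On one side,
\[
\frac b\eps<T_{k+1}\le r^{k+1}\sum_{i\ge1}ir^{-i}
=\frac{r^{k+2}}{(r-1)^2}\le\frac{r^{k+2}}{y^2},
\]
so $(k+2)y>\ln(by^2/\eps)$. On the other side, there is nothing to prove if
$k<1/y$. Otherwise the terms of $T_k$ with $i\le\lceil1/y\rceil$ give
$a/\eps\ge T_k\ge r^{k-1}/(2ey^2)$, so $(k-1)y\le\ln(2eay^2/\eps)$. This
proves~\eqref{eq:right}.

\emph{The four estimates.} For $y\ge\eta$ we have
$\ln(y^2/\eps)\le\ell+2\ln(y/\eta)$, so~\eqref{eq:left} and~\eqref{eq:right}
give the bound on the supremum. The interval $|y|\le\sqrt\eps$ contributes
$O(1)$ to each integral. By~\eqref{eq:left}, the rest of $\int_{-\eta}^0Q$ is at
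most $\ln(\eta/\sqrt\eps)\le\ell$. By~\eqref{eq:right},
\[
\int_{\sqrt\eps}^\eta Q=\int_{\sqrt\eps}^\eta\frac{\ln(y^2/\eps)}{y}\,dy+O(\ell)
=\frac{(\ell-1)^2}{4}+O(\ell),
\]
which gives the third estimate. It implies the fourth when $\ell$ exceeds a
suitable constant. For smaller $\ell$, use
$\int_0^\eta Q\ge\int_0^{\sqrt\eps}Q\ge c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Consider any strategy of an agent who starts with no money. Let $N_e$ and $N_s$
be the expected discounted numbers of dollars he earns and spends. His $n$th
payment comes after his $n$th job, so $N_s\le N_e\le r/\eps$. Also
$N_s\le1/\eps$. His utility is therefore
$\gamma N_s-\alpha N_e\le(\gamma-\alpha)N_s\le U\min(1,r)$.

For the lower bound, let $k=\lceil1/\sqrt\eps\,\rceil$. An agent who uses
threshold $k$, with his initial balance drawn from its steady state, earns and
spends at rate $S(r,k)$. The identity~\eqref{eq:S} holds for every threshold, and
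gives $S(r,k)\ge\min(1,r)(1-1/(k+1))$. So his expected utility is at least
$U(\min(1,r)-\sqrt\eps)$. By Lemma~\ref{lem:br}, removing his initial balance
lowers the optimal utility by at most
$\gamma k\le2\gamma/\sqrt\eps=(2/b)U\sqrt\eps$. We may take $C_3=1+2/b$.
\end{proof}

\end{document}
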